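# Avoiding charge sloshing in linear response calculations by randomised single-orbital updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In plane-wave density functional theory the Dyson equation of linear response is usually solved by nested iterations. Each outer step applies the susceptibility $\chi_0$ by solving one Sternheimer equation per orbital. In metals the number of outer steps grows with the cell, unless a preconditioner suited to the material is used. We show that the outer iteration can be removed by updating one randomly chosen orbital at a time. We assume a stable ground state, uniform bounds on the potential and the exchange-correlation kernel, and a cell of bounded aspect ratio. The expected number of Hamiltonian applications for the whole Dyson equation is then at most a constant times the standard conjugate gradient bound for a *single* application of $\chi_0$. No dielectric preconditioner is used. If moreover the levels do not accumulate too fast at the Fermi energy or at the occupation threshold, accuracy $\tau$ takes $O(\log(1/\tau))$ steps per orbital, uniformly in system size, temperature, gap and cut-off. A screened variant covers arbitrarily elongated cells under more restrictive hypotheses.

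**Key words.** Density-functional perturbation theory, Dyson equation, Sternheimer equation, charge sloshing, randomised coordinate descent

**MSC codes.** 65F10, 65Y20, 68W20, 81-08

## 1. Introduction

Phonon spectra, polarisabilities and many other material properties are derivatives of the electronic ground state. Density functional perturbation theory (DFPT) [2] obtains them from the change $\delta\rho$ of the density under a change $\delta V_0$ of the external potential. This change solves the Dyson equation
$$
\mathcal E\,\delta\rho=\chi_0\,\delta V_0,\qquad \mathcal E=1-\chi_0K, \tag{1.1}
$$
where $K$ is the Hartree-exchange-correlation kernel and $\chi_0$ is the independent-particle susceptibility.

In a plane-wave basis the usual cost of (1.1) is a product of two factors. The first is the cost of applying $\chi_0$, which takes one Sternheimer equation (SE) for each of the $N$ occupied orbitals. For relative accuracy $\tau$, the standard bound for preconditioned conjugate gradients (CG) is, up to rounding,
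$$
\tfrac{\sqrt3}{2}\,\Gamma\log\frac2\tau\quad\text{Hamiltonian applications},\qquad 
\Gamma=\sum_{n=1}^N\sqrt{\frac{\Lambda}{\epsilon_{N+1}-\epsilon_n}} . \tag{1.2}
$$
Here $\epsilon_n$ are the Kohn-Sham eigenvalues and $\Lambda$ measures the strength of the potential.

The second factor is the number of outer iterations. In a metal the largest eigenvalue of $\mathcal E$ grows like the square of the cell length, an effect known as charge sloshing. The Kerker preconditioner [10] corrects it in bulk metals, but is unsuitable for large insulating or empty regions. Herbst and Sun [8] analysed how errors in the SEs propagate to the outer GMRES iteration. Their adaptive inner tolerances save about 40% of the work in their experiments, but the cost remains a product of the two factors.

Our main result, Theorem 3.6, replaces the second factor by a constant. Assume that the potential and the exchange-correlation kernel obey the bounds of Section 2.2, and that all eigenvalues of $\mathcal E$ are at least $\sigma\in(0,1]$. We give a single-loop algorithm that reaches root mean square relative error $\tau$ in the energy norm with an expected number of Hamiltonian applications at most
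$$
1+\sqrt{\frac{3(1+8U/\Lambda)}{\sigma}}\;\Gamma\log\frac{2}{\tau^2}. \tag{1.3}
$$
The constant $U$ bounds the interaction energy created by varying *one* orbital. Its Coulomb part stays bounded when the cell grows at bounded aspect ratio, whatever mixture of metal, insulator and vacuum the cell contains. The largest eigenvalue of $\mathcal E$ does not appear.

Under a condition on the level count that is weaker than a bounded density of states, $\Gamma=O(N)$ and the total number of steps is $O(N\log(1/\tau))$ (Corollary 3.7). The implied constant is independent of size, temperature, gap and cut-off. Each step costs at most a fixed multiple of one CG iteration for one SE. A computable stopping test certifies the true residual without knowledge of $\sigma$ (Proposition 3.10).

The reason is that charge sloshing is collective. The large eigenvalues of $\mathcal E$ come from many orbitals responding coherently, while the contribution of each orbital stays bounded. Randomised coordinate descent is sensitive only to these individual contributions.

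For a cell that grows in one direction only, (1.3) loses a factor equal to the square root of the length. Section 4 removes this loss for rectangular cells when the exchange-correlation kernel is non-positive and stable on its own. It treats two cases. The first is uniformly screening materials. The second is arbitrary local potentials without cut-off, with Fermi-Dirac smearing and a bounded density of states. In the second case each step needs an elliptic solve, and the bound gains a logarithm of the inverse temperature.

Several ingredients are known. Refreshing the potential after each single-band update goes back to Teter, Payne and Allan [18]. Variational forms of DFPT are developed in [5, 6], and the relation between the orbital Hessian and the self-consistent iteration is analysed in [4]. Our iteration is accelerated coordinate descent [15] with the square-root sampling of [1, 16] and the implicit updates of [12]. What we add is a decomposition of the Dyson equation, with uniform block estimates, for which this method matches (1.2).

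Other remedies for sloshing model the screening of the material. Levitt [13] proved convergence of the Kerker iteration for small defects in a perfect crystal, in the reduced Hartree-Fock model at positive temperature. The preconditioners for inhomogeneous systems in [7, 14] are supported by physical arguments and experiments. Randomised self-consistent iterations of a different kind, based on noisy evaluations of the fixed-point map, are studied in [11]. We know of no earlier bound of the form (1.3).

Section 2 sets up the problem. Section 3 contains the algorithm and the main theorem, and Section 4 treats elongated cells. Two auxiliary proofs are given in the appendices.

## 2. Mathematical framework

### 2.1. The discretised Dyson equation

Let $\Omega\subset\mathbb R^3$ be a periodic cell with reciprocal lattice $\mathbb L^*$. We use atomic units, and $\hat u_G$ denotes the coefficient of $u$ on $|\Omega|^{-1/2}e^{iG\cdot r}$. Orbitals lie in a finite-dimensional plane-wave space $\mathcal X$. Densities and potentials lie in a larger real plane-wave space that contains all products $\operatorname{Re}(u^*v)$ with $u,v\in\mathcal X$. Norms without a subscript are $L^2$ norms, and $\|u\|_A^2=\langle u,Au\rangle$. The letter $C$ denotes absolute constants.

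The ground state provides a Hermitian operator $H$ on $\mathcal X$, with orthonormal eigenvectors $\phi_n$ and eigenvalues $\epsilon_1\le\epsilon_2\le\cdots$. The first $N$ orbitals are retained as occupied, and $Q$ is the orthogonal projector onto the span of the others. As in [8] we suppose
$$
g_n:=\epsilon_{N+1}-\epsilon_n>0\qquad(n\le N).
$$

At temperature $T>0$ the occupations are $f_n=f((\epsilon_n-\epsilon_F)/T)$. Here $f$ takes values in $[0,2]$ and $0<-f'(x)\le2\min(1,1/|x|)$, which covers Fermi-Dirac and Gaussian smearing. For $n,m\le N$ set
$$
\mu_{nm}=\frac{f_n-f_m}{\epsilon_m-\epsilon_n},\qquad 
\varrho=\frac{\sum_n\mu_{nn}|\phi_n|^2}{\sum_n\mu_{nn}},\qquad 
t_n=\max(T,|\epsilon_n-\epsilon_F|),
$$
where $\mu_{nm}$ is defined by continuity if $\epsilon_m=\epsilon_n$. Then
$$
0\le\mu_{nm}\le4/t_n . \tag{2.1}
$$
This follows from $|f_n-f_m|\le2$ if $|\epsilon_m-\epsilon_n|\ge t_n/2$, and from the mean value theorem otherwise. At $T=0$ we set $f_n=2$ and $t_n=\infty$, and omit all terms containing $\mu_{nm}$.

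With $W_{mn}=\langle\phi_m,W\phi_n\rangle$, the susceptibility of [3, 8] has the gauge-independent form
$$
\begin{aligned}
-\chi_0W={}&\sum_{n\le N}\mu_{nn}\big(W_{nn}-\langle\varrho,W\rangle\big)|\phi_n|^2
+2\sum_{n<m\le N}\mu_{nm}\operatorname{Re}(W_{mn}\phi_n^*\phi_m)\\
&+2\sum_{n\le N}f_n\operatorname{Re}\big(\phi_n^*\,(H-\epsilon_n)^{-1}QW\phi_n\big).
\end{aligned}\tag{2.2}
$$
The number $\langle\varrho,W\rangle$ is the shift of the Fermi level, and the inverses in the last sum are the SEs. The kernel $K=K^{\rm H}+K^{\rm xc}$ is symmetric, with $\langle w,K^{\rm H}w\rangle=\sum_{G\ne0}4\pi|\hat w_G|^2/|G|^2$.

### 2.2. Assumptions

**(A1) Potential.** There is $\Lambda>0$ such that, on $\mathcal X$,
$$
\pm\big(H-\epsilon_{N+1}+\tfrac12\Delta\big)\le\tfrac12\big(\Lambda-\tfrac12\Delta\big).
$$
If $H=-\frac12\Delta+V$ with $V$ bounded and possibly non-local, one can take $\Lambda=2\|V-\epsilon_{N+1}\|$ in operator norm. We write
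$$
k=\sqrt{2\Lambda},\qquad \|u\|_1^2=\|u\|^2+k^{-2}\|\nabla u\|^2,\qquad e_n=|\phi_n|^2+k^{-2}|\nabla\phi_n|^2 .
$$

**(A2) Exchange-correlation kernel.** There are functions $a_0,a_1\ge0$ with
$$
\langle w,K^{\rm xc}w\rangle\le\int_\Omega a_0w^2+a_1|\nabla w|^2 .
$$
We set $U^{\rm xc}=\max_{n\le N}\|(a_0+k^2a_1)e_n\|_\infty$. One can take $U^{\rm xc}=0$ in the random phase approximation (RPA), where $K^{\rm xc}=0$, and for every local functional that is concave in the density.

**(A3) Stability.** All eigenvalues of $\mathcal E$ are at least $\sigma$, where $0<\sigma\le1$. In the RPA this always holds with $\sigma=1$.

When we call a bound uniform along a family of systems, we assume that $\Lambda$, $U^{\rm xc}$ and $\sigma$ can be chosen uniformly in that family. When counting operations we assume that $K$ can be applied with a bounded number of FFTs, as is the case for semilocal functionals.

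### 2.3. A variational form with two blocks per orbital

For each $n\le N$ we introduce two spaces of unknowns, called blocks. Each block $i$ carries a positive operator $D_i$ and a map $B_i$ to densities. Complex spaces are treated as real, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

* The *Sternheimer block* is $\operatorname{range}Q$, with
$$D_i=H-\epsilon_n,\qquad B_iu=\sqrt{2f_n}\operatorname{Re}(\phi_n^*u).$$
* The *occupied block*, present only for $T>0$, consists of $x=(x_n,\dots,x_N)\in\mathbb R\times\mathbb C^{N-n}$, with
$$
D_i=1,\qquad B_ix=\sqrt{\mu_{nn}}\,x_n\big(|\phi_n|^2-\varrho\big)+\sum_{m>n}\sqrt{2\mu_{nm}}\operatorname{Re}(x_m\phi_n^*\phi_m).
$$

Every $B_ix$ has mean zero, so charge conservation imposes no constraint between blocks. On the product of all blocks define $D=\operatorname{diag}(D_i)$, $Bu=\sum_iB_iu_i$ and
$$
A=D+B^*KB,\qquad b=-B^*\delta V_0,\qquad F(u)=\tfrac12\langle u,Au\rangle-\langle b,u\rangle .
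$$

**Lemma 2.1.** *We have $\chi_0=-BD^{-1}B^*$. Under (A3), $A\ge\sigma D$. If $u_\star=A^{-1}b$, then $\delta\rho=Bu_\star$ solves (1.1), and*
$$F(u_\star)=-\tfrac12\|u_\star\|_A^2=\tfrac12\langle\delta V_0,\delta\rho\rangle .$$

*Proof.* On a Sternheimer block, $B_i^*W=\sqrt{2f_n}\,QW\phi_n$. On an occupied block its components are $\sqrt{\mu_{nn}}(W_{nn}-\langle\varrho,W\rangle)$ and $\sqrt{2\mu_{nm}}\,W_{mn}$. Since $\sum_n\mu_{nn}(W_{nn}-\langle\varrho,W\rangle)=0$, the expression $BD^{-1}B^*W$ equals (2.2).

It follows that $\mathcal E-1=B(D^{-1}B^*K)$ and $D^{-1}A-1=(D^{-1}B^*K)B$ have the same non-zero eigenvalues. Hence $A\ge\sigma D$. Applying $BD^{-1}$ to $Au_\star=b$ gives (1.1). Finally, $\|u_\star\|_A^2=\langle b,u_\star\rangle=-\langle\delta V_0,Bu_\star\rangle$. ∎

## 3. A randomised single-orbital method for the Dyson equation

### 3.1. Why single-orbital updates can avoid sloshing

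A model of one sloshing mode is the $N\times N$ matrix $1+c\,\mathbf 1\mathbf 1^{\mathsf T}$. For a metallic cube of side $\ell$ one should think of $N\sim\ell^3$ and $c\sim1/\ell$. The largest eigenvalue $1+Nc\sim\ell^2$ limits the step size of simultaneous updates. A step in a single coordinate sees only the diagonal entry $1+c$. The order of the updates matters: on matrices of this type, cyclic sweeps can be much slower than random ones [17].

The rest of this section proves the corresponding statement for the true operator $A$.

### 3.2. The interaction energy of a single orbital

Let $R=Q(\Lambda-\frac12\Delta)^{-1}Q$ be the kinetic preconditioner, viewed as an operator on $\operatorname{range}Q$. Put $\hat H=H-\epsilon_{N+1}+\Lambda$.

**Lemma 3.1.** *Assume (A1). Then:*

1. *$\|u\|_1^2\le\frac2\Lambda\langle u,\hat Hu\rangle$ for all $u\in\mathcal X$;*
2. *$g_n\le\Lambda/2$, and $\|u\|_1^2\le2\|u\|^2$ for $u\in\operatorname{span}(\phi_1,\dots,\phi_N)$;*
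3. *on $\operatorname{range}Q$ we have $\frac{g_n}{2\Lambda}R^{-1}\le H-\epsilon_n\le\hat H\le\frac32R^{-1}$.*

*Proof.* Assumption (A1) says that
$$\tfrac12(\Lambda-\tfrac12\Delta)\le\hat H\le\tfrac32(\Lambda-\tfrac12\Delta).$$
This gives part 1 and $\hat H\ge\Lambda/2$. Part 2 follows because $\hat H\phi_n=(\Lambda-g_n)\phi_n$.

For part 3, invert the displayed inequalities, compress to $\operatorname{range}Q$, and invert again. Since $\hat H$ commutes with $Q$, this yields $\frac12R^{-1}\le\hat H\le\frac32R^{-1}$ there. On the same space $H-\epsilon_{N+1}\ge0$, so $(g_n/\Lambda)\hat H\le H-\epsilon_n\le\hat H$. ∎

The preconditioned $n$-th SE therefore has condition number at most $3\Lambda/g_n$, which gives (1.2).

For $0\le\alpha\le k$ define the lattice sum
$$
\gamma_\alpha=\frac{4\pi}{|\Omega|}\Bigg(\frac1{k^2}+\sum_{G\in\mathbb L^*\setminus0}\frac{k^2}{(|G|^2+\alpha^2)(|G|^2+k^2)}\Bigg),
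\qquad\text{and set}\qquad U=3\gamma_0+U^{\rm xc}.
$$
Only $\alpha=0$ is needed before Section 4. We also use the seminorm
$$
|w|_*^2=\langle w,K^{\rm H}w\rangle+\int_\Omega a_0w^2+a_1|\nabla w|^2\ \ge\ \langle w,Kw\rangle .
$$

**Lemma 3.2.** *Assume (A1) and (A2). For $n\le N$, $u\in\mathcal X$ and $w=\operatorname{Re}(\phi_n^*u)$,*
$$
\sum_{G\ne0}\frac{4\pi|\hat w_G|^2}{|G|^2+\alpha^2}\le3\gamma_\alpha\|u\|_1^2,\qquad |w|_*^2\le U\|u\|_1^2 .
$$

*Proof.* Taking the real part cannot increase the first sum, so it suffices to bound it for $z=\phi_n^*u$. The coefficients are
$$\hat z_G=|\Omega|^{-1/2}\sum_{G'}\overline{\hat\phi_{n,G'}}\,\hat u_{G'+G}.$$
By the Cauchy-Schwarz inequality, $|\hat z_G|^2\le\|u\|^2/|\Omega|$.

Put $\omega_G=1+|G|^2/k^2$. A weighted Cauchy-Schwarz inequality, together with $\sum_{G'}\omega_{G'}^{-1}\omega_{G'+G}^{-1}\le\sum_{G'}\omega_{G'}^{-2}$, gives
$$
|\hat z_G|^2\le\frac1{|\Omega|}\Big(\sum_{G'}\omega_{G'}^{-2}\Big)\sum_{G'}\omega_{G'}|\hat\phi_{n,G'}|^2\,\omega_{G'+G}|\hat u_{G'+G}|^2 .
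$$
Summing over $G$ and using $\alpha\le k$, we obtain
$$4\pi k^{-2}\|z\|^2\le\gamma_\alpha\|\phi_n\|_1^2\|u\|_1^2\le2\gamma_\alpha\|u\|_1^2 .$$
Now split the kernel as
$$
\frac1{|G|^2+\alpha^2}\le\frac{k^2}{(|G|^2+\alpha^2)(|G|^2+k^2)}+\frac1{k^2}.
$$
The uniform bound on $\hat z_G$ controls the first term by $\gamma_\alpha\|u\|^2$, and the bound on $\|z\|$ controls the second. This proves the first claim.

Pointwise, both $w^2$ and $k^{-2}|\nabla w|^2$ are at most $e_n(|u|^2+k^{-2}|\nabla u|^2)$. The integral in $|w|_*^2$ is thus at most $U^{\rm xc}\|u\|_1^2$. ∎

No localisation or delocalisation of the orbitals was used. The cell enters only through $\gamma_\alpha$, which is estimated in Appendix B.

**Lemma 3.3.** *Let $\beta$ be the length of the shortest non-zero vector of $\mathbb L^*$. Then*
$$
\gamma_0\le C\Big(\frac1{k^2|\Omega|}+\frac{k}{\beta^3|\Omega|}\Big).
$$
*If $\Omega$ is rectangular with sides $\ell_1\ge\ell_2\ge\ell_3\ge1/k$, then*
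$$
\gamma_0\le C\Big(k+\frac{\log(2+k\ell_1)}{\ell_3}+\frac{\ell_1}{\ell_2\ell_3}\Big),\qquad
\gamma_\alpha\le\frac{Ck^2}{\alpha}\quad(0<\alpha\le k),
$$
*and $\mathcal N(t):=\#\{G\in\mathbb L^*:0<|G|\le t\}\le2|\Omega|\,t(k^2+t^2)$.*

We say that a family of cells has *bounded aspect ratio* if $|\Omega|$ and $\beta^3|\Omega|$ are bounded away from zero. The $\ell\times\ell\times\ell$ supercells of any fixed cell are an example. In such a family $\gamma_0$ is bounded.

### 3.3. The algorithm and its analysis

For the two blocks of orbital $n$ define

| block | $M_i^{-1}$ | $\kappa_i$ |
|---|---|---|
| Sternheimer | $(2\Lambda/g_n)\,R$ | $3(\Lambda+8U)/g_n$ |
| occupied | $1$ | $1+48U/t_n$ |

and let $M=\operatorname{diag}(M_i)$ and $Z=\sum_i\sqrt{\kappa_i}$.

**Lemma 3.4.** *Under (A1)–(A3) we have $M\le D$ and $A\ge\sigma M$. Each diagonal block satisfies $A_{ii}\le\kappa_iM_i$.*

*Proof.* The first two claims follow from Lemmas 3.1 and 2.1. On a Sternheimer block, Lemmas 3.1 and 3.2 give
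$$
\langle u,A_{ii}u\rangle\le\langle u,\hat Hu\rangle+4U\|u\|_1^2\le\Big(1+\frac{8U}\Lambda\Big)\langle u,\hat Hu\rangle\le\kappa_i\langle u,M_iu\rangle .
$$

For an occupied block, the same lemmas give $\big||\phi_m|^2\big|_*\le\sqrt{2U}$ for all $m\le N$. By convexity $|\varrho|_*\le\sqrt{2U}$ as well. Write $x=(x_n,x')$ and $\bar\mu=4/t_n$. By (2.1), the function $u=\sum_{m>n}\sqrt{2\mu_{nm}}\,x_m\phi_m$ satisfies $\|u\|_1^2\le4\bar\mu\|x'\|^2$. Hence
$$
|B_ix|_*\le\sqrt{U\bar\mu}\,\big(2\sqrt2\,|x_n|+2\|x'\|\big)\le\sqrt{12U\bar\mu}\,\|x\|,
$$
so $A_{ii}\le1+48U/t_n$. ∎

**Algorithm 1 (randomised single-orbital iteration).**
*Input:* an initial guess $u^0$ and a number of steps $N_{\rm step}$.

1. Set $\theta=\sqrt\sigma/Z$, $\lambda=(1-\theta)/(1+\theta)$ and $r_i=\sqrt{\sigma/\kappa_i}$.
2. Set $c=u^0$, $d=0$, $V_c=KBc$ and $V_d=0$.
3. Repeat $N_{\rm step}$ times:
   - Replace $d$ by $\lambda d$ and $V_d$ by $\lambda V_d$.
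   - Draw a block $i$ independently, with probability $\sqrt{\kappa_i}/Z$.
   - Compute $h=(\sigma M_i)^{-1}\big[D_i(c_i-d_i)+B_i^*(\delta V_0+V_c-V_d)\big]$.
   - Subtract $\frac12(r_i+r_i^2)\,(h,\,KB_ih)$ from $(c_i,V_c)$.
   - Subtract $\frac12(r_i-r_i^2)\,(h,\,KB_ih)$ from $(d_i,V_d)$.
4. Return $u=c-d$ and the density $Bu$.

The scaling of a block $d_i$ is deferred until that block is next read, so each step touches one block only. A step uses a bounded number of FFTs and of matrix-vector products with $[\phi_1,\dots,\phi_N]$ or its adjoint. A Sternheimer step also applies $H$ to one vector. An occupied step does not use $H$.

The following is the rate of accelerated coordinate descent from [1, 16]. Appendix A proves it for the present form of the iteration.

**Lemma 3.5.** *If $A\ge\sigma M$ and $A_{ii}\le\kappa_iM_i$ with $\kappa_i\ge1$, the output of Algorithm 1 satisfies*
$$
\mathbb E\|u-u_\star\|_A^2\le2e^{-\theta N_{\rm step}}\|u^0-u_\star\|_A^2 .
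$$

We can now state the main result. Besides $\Gamma=\sum_{n\le N}\sqrt{\Lambda/g_n}$ it involves $\Gamma'=\sum_{n\le N}\sqrt{\Lambda/t_n}$.

**Theorem 3.6.** *Assume (A1)–(A3), let $0<\tau<1$, and put $C_0=\sqrt{3(1+8U/\Lambda)/\sigma}$. Run Algorithm 1 from $u^0=0$ for $N_{\rm step}=\lceil Z\sigma^{-1/2}\log(2/\tau^2)\rceil$ steps. Then*
$$
\mathbb E\|u-u_\star\|_A^2\le\tau^2\|u_\star\|_A^2,\qquad \mathbb E\,F(u)-F(u_\star)\le\tau^2|F(u_\star)|,
$$
$$
\big(\mathbb E\|Bu-\delta\rho\|^2\big)^{1/2}\le\frac\tau\sigma\|\chi_0\|\,\|\delta V_0\| . \tag{3.1}
$$
*The number $N^{\rm Ham}$ of Hamiltonian applications and the number of steps satisfy*
$$
\mathbb E\,N^{\rm Ham}\le1+C_0\,\Gamma\log\frac2{\tau^2},\qquad
N_{\rm step}\le1+\sqrt2\,C_0\,(\Gamma+\Gamma')\log\frac2{\tau^2}.
$$

*Proof.* The first estimate follows from Lemmas 3.4 and 3.5. The second follows from $F(u)-F(u_\star)=\frac12\|u-u_\star\|_A^2$. Since $\|BD^{-1/2}\|^2=\|\chi_0\|$ and $A\ge\sigma D$,
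$$
\|B(u-u_\star)\|^2\le\sigma^{-1}\|\chi_0\|\,\|u-u_\star\|_A^2,\qquad 
\|u_\star\|_A^2=\langle b,A^{-1}b\rangle\le\sigma^{-1}\|\chi_0\|\,\|\delta V_0\|^2 .
$$
These inequalities give (3.1).

The Sternheimer blocks contribute exactly $C_0\Gamma$ to $Z\sigma^{-1/2}$. Each step therefore applies $H$ with probability $C_0\Gamma\sqrt\sigma/Z$, which gives the bound on $\mathbb E\,N^{\rm Ham}$.

The occupied blocks contribute at most $\sigma^{-1/2}\big(N+\sqrt{48U/\Lambda}\,\Gamma'\big)$. By Lemma 3.1, $N\le\Gamma/\sqrt2$, so this is at most $C_0(\Gamma/\sqrt6+\sqrt2\,\Gamma')$. Since $1+1/\sqrt6<\sqrt2$, the bound on $N_{\rm step}$ follows. ∎

Up to rounding, the bound on $\mathbb E\,N^{\rm Ham}$ exceeds the CG bound (1.2) by a factor of at most $4\sqrt{(1+8U/\Lambda)/\sigma}$. This compares two worst-case bounds, and CG may do better than (1.2) on a particular system.

### 3.4. Scaling with system size and temperature

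Orbitals with small $g_n$ or $t_n$ are drawn more often, but usually there are few of them. We express this through constants $\nu>0$ and $\zeta>1/2$ such that
$$
\#\{n\le N:g_n\le t\}\le\nu N(t/\Lambda)^\zeta,\qquad
\#\{n\le N:t_n\le t\}\le\nu N(t/\Lambda)^\zeta\qquad\text{for all }t>0. \tag{3.2}
$$
The exponent $\zeta=1$ corresponds to a bounded density of states. The second condition is void for $t<T$.

**Corollary 3.7.** *Assume (A1)–(A3) and (3.2). Then in Theorem 3.6*
$$
N_{\rm step}\le1+2\sqrt2\,C_0\Big(1+\frac{\nu}{2\zeta-1}\Big)N\log\frac2{\tau^2}.
$$
*In particular, consider a family of systems with cells of bounded aspect ratio and common constants $\Lambda,U^{\rm xc},\sigma,\nu,\zeta$. The number of steps per orbital is $O(\log(2/\tau))$, uniformly in the cell size, in $T\ge0$, in the gap $g_N$ and in the cut-off.*

*Proof.* We have
$$
\Gamma=\int_0^\infty\#\{n:g_n<\Lambda/s^2\}\,ds\le N+\nu N\int_1^\infty s^{-2\zeta}\,ds,
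$$
and the same estimate holds for $\Gamma'$. Lemma 3.3 bounds $C_0$ uniformly in the family. ∎

*Remark 3.8 (Accidentally small gaps).* In a large metal $g_N$ can be tiny by accident, but a small change of the occupation threshold removes the effect. Retain the levels below $E$, with $E$ uniformly distributed in $[E_0,E_0+T]$. Then $g_n\ge E-\epsilon_n$, and
$$
\mathbb E\big[\mathbf 1_{\epsilon_n<E}\,(E-\epsilon_n)^{-1/2}\big]\le2\max(T,E_0-\epsilon_n)^{-1/2}.
$$
On average, only the level count at resolution $T$ matters.

*Remark 3.9 (Perfect crystals).* A calculation on a $\Gamma$-centred Monkhorst-Pack grid is a calculation on the corresponding supercell, to which Theorem 3.6 applies. Choose the $\phi_n$ as Bloch waves and let $\delta V_0$ be lattice-periodic. Then every iterate in the blocks of $\phi_n$ keeps the quasi-momentum of $\phi_n$, and all densities are lattice-periodic. Each step therefore needs only FFTs on the unit cell. The relevant aspect ratio is that of the supercell.

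### 3.5. A guaranteed stopping criterion

The quantity $\operatorname{res}(u)=\|b-Au\|_{M^{-1}}$ can be computed with $N$ Hamiltonian applications and no linear solve. It bounds the true residual of the Dyson equation, which is the quantity controlled in [8].

**Proposition 3.10.** *Assume (A1)–(A3). For every $u$,*
$$
\|\chi_0\delta V_0-\mathcal EBu\|\le\Big\|\sum_{n\le N}\Big(\frac8{t_n}+\frac4{g_n}\Big)|\phi_n|^2\Big\|_\infty^{1/2}\operatorname{res}(u).
$$
*For $0<\varepsilon<1$, a vector with $\operatorname{res}(u)\le\varepsilon\operatorname{res}(0)$ can be found and verified without knowing $\sigma$, in an expected number of steps at most $CZ\sigma^{-1/2}\log\big(Z/(\sigma\varepsilon)\big)$.*

*Proof.* The residual equals $BD^{-1}(b-Au)$. Since $M\le D$, its norm is at most $\|\chi_0\|^{1/2}\operatorname{res}(u)$. By (2.1), (2.2) and Bessel's inequality,
$$-\langle W,\chi_0W\rangle\le\sum_n(8/t_n+4/g_n)\|W\phi_n\|^2 ,$$
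which proves the first claim.

For $j=0,1,\dots$, run Algorithm 1 from zero with $\sigma$ replaced by $4^{-j}$, for
$$m_j=\big\lceil2^jZ\log(16\cdot4^jZ^2/\varepsilon^2)\big\rceil$$
steps. Stop as soon as the output passes the test.

The triangle and Cauchy-Schwarz inequalities give $A\le(\sum_i\kappa_i)M\le Z^2M$. Hence $\operatorname{res}(u)\le Z\|u-u_\star\|_A$. Also $\|u_\star\|_A^2\le\operatorname{res}(0)^2/\sigma$. Once $4^{-j}\le\sigma$, Lemma 3.5 and Markov's inequality show that each run fails with probability at most $1/8$.

The $m_j$ grow geometrically, with $m_{j+1}\le3m_j$, and a test costs $O(N)=O(Z)$ steps. The expected cost is thus at most $Cm_{j_0}$, where $j_0$ is the first index with $4^{-j_0}\le\sigma$. ∎

## 4. Elongated cells

The term $\ell_1/(\ell_2\ell_3)$ in Lemma 3.3 grows when a cell is extended in one direction with fixed transverse sampling. This is the scaling considered in [8]. We handle it by screening the kernel used in Algorithm 1.

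Throughout this section $\Omega$ is rectangular with all sides at least $1/k$. We assume (A1) and
$$
K^{\rm xc}\le0,\qquad D':=D+B^*K^{\rm xc}B\ge\sigma D\quad\text{for some }\sigma\in(0,1]. \tag{4.1}
$$
This is stronger than (A2) and (A3). It holds with $\sigma=1$ in the RPA.

### 4.1. Screening the kernel

On functions of mean zero let $L=-\Delta/4\pi$ and $X=-\chi_0$. For a function $s\ge0$ define the operator $S$ by
$$\langle W,SW\rangle=\min_{c\in\mathbb R}\int_\Omega s\,(W-c)^2 .$$
We call $s$ *admissible* if $3S\le L+X$. Set
$$
v=(L+S)^{-1},\qquad A_S=D'+B^*vB .
$$
Applying $v$ amounts to one solve with $-\Delta/4\pi+s$.

Let $\kappa_i\ge1$ satisfy $(A_S)_{ii}\le\kappa_iM_i$, and put $Z_S=\sum_i\sqrt{\kappa_i}$. We use an inexact method of multipliers [9], starting from $u^0=0$ and $W^0=0$:

1. Run Algorithm 1 from $u^j$, with kernel $v+K^{\rm xc}$, perturbation $\delta V_0+vSW^j$ and the present $\kappa_i$, for $\lceil Z_S\sigma^{-1/2}\log200\rceil$ steps. Call the output $u^{j+1}$.
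2. Set $W^{j+1}=v(Bu^{j+1}+SW^j)$.

**Proposition 4.1.** *If $s$ is admissible, this method achieves (3.1) within $CZ_S\sigma^{-1/2}\log(2/\tau)$ steps in total.*

*Proof.* With exact inner solves, $u_\star$ and $W_\star=L^{-1}Bu_\star$ form a fixed point. Let $\omega=W^j-W_\star$. An exact inner solve would produce errors $\hat e$ in $u$ and $\hat\omega$ in $W$, where
$$
A_S\hat e=-B^*vS\omega,\qquad \hat\omega=v(B\hat e+S\omega).
$$
Since $B^*vB\le A_S$ and $SvS\le S$, testing the first equation with $\hat e$ gives $\|\hat e\|_{A_S}\le\|\omega\|_S$.

The two equations also give $D'\hat e=-B^*\hat\omega$. Hence
$$(L+S+X')\hat\omega=S\omega,\qquad X':=BD'^{-1}B^*\ge X .$$
By admissibility $L+S+X'\ge4S$, so $\|\hat\omega\|_S\le\frac14\|\omega\|_S$.

The actual errors are $\hat e+\xi$ and $\hat\omega+vB\xi$, where $\xi$ is the error of the inner solve. Moreover $\|vB\xi\|_S\le\|\xi\|_{A_S}$. Let $a_j$ and $w_j$ be the root mean squares of $\|u^j-u_\star\|_{A_S}$ and $\|W^j-W_\star\|_S$. Since $A_S\ge\sigma M$, Lemma 3.5 applies conditionally on the past. It shows that $\|\xi\|_{A_S}$ has root mean square at most $(a_j+w_j)/10$. Therefore
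$$
a_{j+1}+4w_{j+1}\le2w_j+\tfrac12(a_j+w_j)\le\tfrac58(a_j+4w_j).
$$

It remains to bound the initial error. From $b=D'u_\star+B^*W_\star$ and $Bu_\star=LW_\star$ we get
$$
\|b\|_{D'^{-1}}^2=\|u_\star\|_{D'}^2+\langle W_\star,(2L+X')W_\star\rangle .
$$
This is at least $\|u_\star\|_A^2\ge a_0^2$, and at least $3w_0^2$. Thus $a_0+4w_0\le4(\|\chi_0\|/\sigma)^{1/2}\|\delta V_0\|$. The root mean square density error is at most $(\|\chi_0\|/\sigma)^{1/2}a_j$, so (3.1) holds once $4(5/8)^j\le\tau$. ∎

A constant $s$ corresponds to Kerker screening, and $v$ is then diagonal in Fourier space.

**Corollary 4.2.** *Suppose the constant $s=\alpha^2/4\pi$ is admissible for some $0<\alpha\le k$. Then (3.1) is achieved within*
$$
C\sqrt{(1+1/\alpha)/\sigma}\;(\Gamma+\Gamma')\log(2/\tau)
$$
*steps, whatever the side lengths of the cell.*

*Proof.* By Lemma 3.2, the block estimates in the proof of Lemma 3.4 apply to $A_S$ with $U$ replaced by $3\gamma_\alpha$. By Lemma 3.3, $\gamma_\alpha\le C\Lambda/\alpha$. Now apply Proposition 4.1. ∎

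### 4.2. Inhomogeneous materials

A size-independent admissible constant is to be expected in a bulk metal, but not in the presence of long empty regions. We now construct an admissible function from the orbitals. It is a reweighted local density of states, in the spirit of [7].

The proof uses the continuity equation, which a sharp cut-off violates. We therefore take $H=-\frac12\Delta+V$ with a bounded real local potential and *no cut-off*, and we let $K^{\rm xc}$ be bounded on $L^2$. Orbital variations and the potentials $W$ now range over $H^1$. The estimates above keep their proofs, with operator inequalities read in the sense of quadratic forms.

**Lemma 4.3.** *Let $n\le N$ and $0<\eta\le\Lambda$. Let $u\in H^1$ lie in the spectral subspace where $|H-\epsilon_n|\ge\eta$. For real $W\in H^1$,*
$$
\Big|\int W\phi_n^*u\Big|^2\le\frac{k^2}{\eta^2}\,\|u\|^2\int e_n|\nabla W|^2, \tag{4.2}
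$$
$$
\big\langle W,\operatorname{Re}(\phi_n^*u)\big\rangle^2\le C\,\frac{k\Lambda}{\eta}\,\|u\|_1^2\,\langle W,LW\rangle . \tag{4.3}
$$

*Proof.* Let $\psi=(H-\epsilon_n)^{-1}u$. Since $V$ is local,
$$\phi_n^*u=-\tfrac12\operatorname{div}(\phi_n^*\nabla\psi-\psi\nabla\phi_n^*).$$
Integration by parts and the Cauchy-Schwarz inequality bound the left side of (4.2) by $\frac{k^2}4\|\psi\|_1^2\int e_n|\nabla W|^2$. From Lemma 3.1 and $\hat H\le|H-\epsilon_n|+\Lambda$,
$$\|\psi\|_1^2\le\frac2\Lambda\Big(\frac1\eta+\frac\Lambda{\eta^2}\Big)\|u\|^2\le\frac4{\eta^2}\|u\|^2 .$$
This proves (4.2).

For (4.3) we may assume that $W$ has mean zero. Split $W=W_<+W_>$ at the frequency $\alpha=k\eta/\Lambda\le k$. By Lemma 3.3,
$$\|\nabla W_<\|_\infty^2\le\frac{\mathcal N(\alpha)}{|\Omega|}\|\nabla W\|^2\le4\alpha k^2\|\nabla W\|^2 .$$
Since $\int e_n\le2$, (4.2) gives the claim for $W_<$.

For the remainder, $\langle W_>,(L+\alpha^2/4\pi)W_>\rangle\le2\langle W,LW\rangle$. Lemma 3.2 then gives the bound $6\gamma_\alpha\|u\|_1^2\langle W,LW\rangle$, and $\gamma_\alpha\le Ck\Lambda/\eta$. ∎

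Take Fermi-Dirac smearing, $f(x)=2/(1+e^x)$, and define
$$
p_n=e^{-|\epsilon_n-\epsilon_F|/T},\qquad \eta_n=\max(T,\Lambda p_n^{1/3}),\qquad h_n=p_n/\eta_n,
$$
$$
s=\frac1\vartheta\sum_{n\le N}h_n|\phi_n|^2,\qquad \vartheta=12+\frac{24\pi}{\Lambda^2}\Big\|\sum_{n\le N}e_n\Big\|_\infty . \tag{4.4}
$$
The constant $\vartheta$ involves only the maximal density and kinetic energy density of the retained orbitals.

**Theorem 4.4.** *In the setting of this subsection, assume $0<T\le\Lambda$ and $\epsilon_1\le\epsilon_F\le\epsilon_{N+1}$. Then the function (4.4) is admissible, and the $\kappa_i$ can be chosen so that*
$$
Z_S\le C\Big(\sqrt\vartheta\,(\Gamma+\Gamma')+\sqrt{k\Lambda}\sum_{n\le N}\frac1{t_n}\Big).
$$
*If (3.2) holds with $\zeta=1$, then (3.1) is achieved within*
$$O\big(N\,(1+\log(\Lambda/T))\log(2/\tau)\big)$$
*steps, each including one application of $v$. The implied constant depends only on $\Lambda,\vartheta,\nu$ and $\sigma$.*

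*Proof.* From $\frac12e^{-|x|}\le|f'(x)|\le2e^{-|x|}$ and $(1-e^{-y})/y\ge1/(1+y)$ we obtain
$$
\frac{p_n}{2(T+|\epsilon_m-\epsilon_n|)}\le\mu_{nm}\le\frac{2p_n}{T}\,e^{|\epsilon_m-\epsilon_n|/T}. \tag{4.5}
$$
The lower bound also holds for $m>N$ if we set $\mu_{nm}=f_n/(\epsilon_m-\epsilon_n)$. The hypotheses and Lemma 3.1 give $t_n\le\Lambda$ and $\eta_n\le\Lambda$.

*Admissibility.* Add a constant to $W$ so that $\langle\varrho,W\rangle=0$. Then (2.2) gives
$$\langle W,XW\rangle\ge\sum_{n\le N}\sum_{m\ge1}\mu_{nm}|W_{mn}|^2 .$$
In $\|W\phi_n\|^2=\sum_m|W_{mn}|^2$, use (4.5) for the terms with $|\epsilon_m-\epsilon_n|<\eta_n$ and (4.2) for the others. Since $p_n\le(\eta_n/\Lambda)^3$, this yields
$$
h_n\|W\phi_n\|^2\le4\sum_m\mu_{nm}|W_{mn}|^2+\frac2{\Lambda^2}\int e_n|\nabla W|^2 .
$$
Summing over $n$ proves $3S\le L+X$.

*Reduction of the block bounds.* We have $(A_S)_{ii}\le D_i+B_i^*vB_i$. Moreover $\langle w,vw\rangle$ is the supremum of $\langle W,w\rangle^2$ over all $W$ with $\langle W,(L+S)W\rangle\le1$. Fix such a $W$ and subtract the constant that attains the minimum in the definition of $S$. This does not change $\langle W,B_ix\rangle$, and it gives
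$$
\sum_{m\le N}h_m\|W\phi_m\|^2\le\vartheta . \tag{4.6}
$$

*Sternheimer blocks.* If $\epsilon_n\ge\epsilon_F-T$, then $f_n\le Cp_n$, so (4.6) gives
$$\langle W,B_iu\rangle^2\le C\vartheta\eta_n\|u\|^2\le C\vartheta\Lambda\|u\|^2 .$$
Otherwise $g_n\ge t_n$, and (4.3) with $\eta=g_n$ gives $\langle W,B_iu\rangle^2\le C(k\Lambda/g_n)\|u\|_1^2$. By Lemma 3.1, $\|u\|_1^2\le(6/g_n)\|u\|_{M_i}^2$ and $D_i\le(3\Lambda/g_n)M_i$. In both cases we can therefore take
$$
\kappa_i=C\big(\vartheta\Lambda/g_n+k\Lambda/t_n^2\big).
$$

*Occupied blocks.* Let $\|x\|=1$. We split $B_ix$ into four parts and bound the square of the pairing of each part with $W$.

* For the terms with $0\le\epsilon_m-\epsilon_n<T$, including the one containing $|\phi_n|^2$, (4.5) gives $\mu_{nm}\le Cp_n/T$. By (4.6) they contribute at most $C\vartheta\eta_n/T$.
* For the term containing $\varrho$, let $m_0$ maximise $p_m$. It also maximises $\eta_m$ and $h_m$. We have $\mu_{mm}/h_m\le2\eta_{m_0}/T$ and $\sum_m\mu_{mm}\ge p_{m_0}/(2T)$. Hence (4.6) gives $\langle W,\varrho\rangle^2\le\int\varrho W^2\le4\vartheta/h_{m_0}\le4\vartheta/h_n$. This term contributes at most $8\vartheta\eta_n/T$.
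* For $T\le\epsilon_m-\epsilon_n<t_n/2$, (4.5) gives $\mu_{nm}\le(2/T)e^{-t_n/(2T)}$. By (4.3) with $\eta=T$ and Lemma 3.1, these terms contribute at most $Ck\Lambda T^{-2}e^{-t_n/(2T)}\le Ck\Lambda/t_n^2$.
* For the remaining terms, (2.1) and (4.3) with $\eta=t_n/2$ give $Ck\Lambda/t_n^2$.

Since $e^{-y/3}\le3/y$, we have $\eta_n/T\le3\Lambda/t_n$. So we can take
$$
\kappa_i=C\big(\vartheta\Lambda/t_n+k\Lambda/t_n^2\big).
$$

Summing the square roots gives the bound on $Z_S$. If (3.2) holds with $\zeta=1$, the integration in the proof of Corollary 3.7 gives $\Gamma+\Gamma'\le2(1+\nu)N$ and $\sum_n\Lambda/t_n\le N(1+\nu\log(\Lambda/T))$. Proposition 4.1 completes the proof. ∎

## 5. Conclusions

Under (A1)–(A3), and in cells of bounded aspect ratio, self-consistency adds only a constant factor to the standard bound on the Hamiltonian applications needed for the non-interacting response. No model of the screening properties of the material is required. Under the level count condition (3.2), the number of steps per orbital is also uniform in temperature and gap.

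These are complexity bounds in exact arithmetic with exact ground-state orbitals, and we have not tested the method numerically. Its steps are sequential, so an efficient implementation will need to process batches of orbitals. Two theoretical questions remain open. The first is to prove Theorem 4.4 with a plane-wave cut-off and under (A3) alone. The second is to obtain a comparable bound for the non-linear ground-state problem.

## Appendix A. Proof of Lemma 3.5

The algorithm maintains $V_c=KBc$ and $V_d=KBd$. At the start of a step put
$$
x=c-d,\qquad z=c+d,\qquad y=c-\lambda d=\frac{x+\theta z}{1+\theta},\qquad w=c+\lambda d=(1-\theta)z+\theta y .
$$
Write $\|\cdot\|_\circ$ for the norm of $\sigma M$. The step computes $h=(\sigma M_i)^{-1}\nabla_iF(y)$, supported on block $i$, and sets
$$x^+=y-r_i^2h,\qquad z^+=w-r_ih .$$
Since $A_{ii}\le r_i^{-2}\sigma M_i$,
$$
F(x^+)\le F(y)-\tfrac12r_i^2\|h\|_\circ^2 .
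$$
Expanding the square gives
$$
\tfrac12\|z^+-u_\star\|_\circ^2=\tfrac12\|w-u_\star\|_\circ^2-r_i\langle\nabla_iF(y),(w-u_\star)_i\rangle+\tfrac12r_i^2\|h\|_\circ^2 .
$$

Let $\Psi=F(x)-F(u_\star)+\frac12\|z-u_\star\|_\circ^2$. Block $i$ is drawn with probability $\theta/r_i$. Adding the last two displays and averaging over $i$ yields
$$
\mathbb E\,\Psi^+\le F(y)-F(u_\star)+\tfrac12\|w-u_\star\|_\circ^2-\theta\langle\nabla F(y),w-u_\star\rangle .
$$
Since $\theta(z-y)=y-x$, we have $\theta(w-u_\star)=(1-\theta)(y-x)+\theta(y-u_\star)$. Convexity and $A\ge\sigma M$ give
$$
\begin{aligned}
\langle\nabla F(y),y-x\rangle&\ge F(y)-F(x),\\
\langle\nabla F(y),y-u_\star\rangle&\ge F(y)-F(u_\star)+\tfrac12\|y-u_\star\|_\circ^2,\\
\|w-u_\star\|_\circ^2&\le(1-\theta)\|z-u_\star\|_\circ^2+\theta\|y-u_\star\|_\circ^2 .
\end{aligned}
$$
Substituting, we find $\mathbb E\,\Psi^+\le(1-\theta)\Psi$. Initially $\Psi\le\|u^0-u_\star\|_A^2$, and always $\|x-u_\star\|_A^2\le2\Psi$. ∎

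## Appendix B. Proof of Lemma 3.3

Let $\varphi_\alpha(t)=k^2/\big((t^2+\alpha^2)(t^2+k^2)\big)$. Then
$$
\sum_{G\ne0}\varphi_\alpha(|G|)=\int_\beta^\infty\mathcal N(t)\,|\varphi_\alpha'(t)|\,dt .
$$
Integration by parts bounds $\int_\beta^\infty t^j|\varphi_0'(t)|\,dt$ for $j=1,2,3$ by
$$2/\beta,\qquad 1+\log(1+k^2/\beta^2),\qquad 3\pi k/2,$$
respectively. Balls of radius $\beta/2$ around the lattice points are disjoint, so $\mathcal N(t)\le(3t/\beta)^3$. This proves the first claim.

For a rectangular cell, $\beta=2\pi/\ell_1$ and
$$
\mathcal N(t)\le\prod_{j=1}^3(1+t\ell_j/\pi)-1\le t\ell_1+t^2\ell_1\ell_2+t^3|\Omega| .
$$
Together with $|\Omega|\ge k^{-3}$, this gives the second bound on $\gamma_0$.

Since $\ell_1\le k^2|\Omega|$ and $\ell_1\ell_2\le k|\Omega|$, we also obtain $\mathcal N(t)\le2|\Omega|\,t(k^2+t^2)$. One more integration by parts then gives
$$
\frac1{|\Omega|}\sum_{G\ne0}\varphi_\alpha(|G|)\le2\int_0^\infty(k^2+3t^2)\varphi_\alpha(t)\,dt\le\frac{3\pi k^2}{\alpha}.
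$$
Finally, $1/(k^2|\Omega|)\le k\le k^2/\alpha$. ∎
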